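\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic,xspace}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\alg}{\textsc{Shaky Prepend}\xspace}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Test}{\mathsf{Test}}

\begin{document}

\begin{center}
{\LARGE\bf Shaky Prepend, One Block at a Time:\\[.2cm]
An Elementary Proof of the $n^{-2/5}$ Rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
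\alg is a multi-group learner whose $n^{-2/5}$ rate was obtained by Zhang, Hsu and Balakrishnan from the generalization theory of differential privacy. We give a short direct proof of their theorem, for the same algorithm and under the same assumptions. One change of measure shows that the algorithm does not overfit any small block of the sample, and averaging over blocks does the rest. The only outside theorem we use is Hoeffding's inequality.
\end{abstract}

\section{Introduction}

A predictor with small average loss may still serve some subpopulations badly. \emph{Multi-group learning} \citep{RY21} guards against this by asking one predictor to compete, on each group in a family $\cG$, with the hypothesis in a class $\cH$ that is best for that group. The \textsc{Prepend} algorithm of \citet{TH22} does so by repeatedly finding a group on which some hypothesis wins and handing that group over to the winner.

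The statistical difficulty is that every comparison reuses the same $n$ examples. A union bound over all possible outputs gives a rate of $n^{-1/3}$. \citet{ZHB26} add Laplace noise to the comparisons and call the result \alg. Their main theorem (Theorem~3 there) states that, for finite $\cG$ and $\cH$ and suitable tuning, with probability at least $1-\beta$ the output $f$ satisfies
\begin{equation}\label{eq:target}
L(f\mid g)-\min_{h\in\cH}L(h\mid g)\lesssim
\frac{n^{-2/5}\ln n}{P_n(g)}
\Bigl(\ln\frac{24|\cG||\cH|}{\beta}\Bigr)^{2/5}
\Bigl(\ln\frac{2n|\cG||\cH|}{\beta}\Bigr)^{1/5}
\end{equation}
for all $g\in\cG$. Here $L(\cdot\mid g)$ is the risk conditional on $g$ and $P_n(g)$ is the empirical mass of $g$.

Their proof, the only one we know, has several layers. It starts from the privacy theorem for the sparse vector technique, which rests on advanced composition, and extends it to a random number of updates. It then applies the theorem of \citet{BNSSSU16} that privacy implies generalization, and a separate uniform convergence theorem for conditional risks. We make two contributions.

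\vspace{.2cm}
\noindent\textbf{1. We prove \eqref{eq:target} without these theorems.}
Fix a block of the sample, and imagine a run of the algorithm in which the block's contribution is replaced by its expectation. That run is independent of the block, so Hoeffding's inequality applies to it. The real run has almost the same transition probabilities until it first overfits the block, so Cauchy--Schwarz carries the bound over. In the exponent, the cost of this comparison is quadratic in the block size and the gain from Hoeffding's inequality is linear. Small blocks are therefore not overfitted, and neither is their union. The blocks exist only in the analysis.

\vspace{.2cm}
\noindent\textbf{2. We obtain explicit constants for a range of tunings.}
The proof covers the tuning of \citet{ZHB26}. With one line changed, it also gives their theorem on fractional updates.

\subsection{Related Work}

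\noindent\textbf{Multi-group learning.}
Bounding the number of updates by the decrease in empirical loss is the argument of \citet{TH22} and \citet{ZHB26}, and we keep it. Other algorithms attain the faster rate $n^{-1/2}$, up to logarithms. \citet{TH22} do so with a randomized predictor. For binary classification on ordered input spaces, \citet{Oko26} does so with a deterministic one, adapting the rounding of \citet{NR26}. Those results do not concern the decision list that \alg returns.

\vspace{.2cm}
\noindent\textbf{Privacy and adaptive data analysis.}
Transfer theorems from privacy to generalization begin with \citet{DFHPRR15}. The $n^{-2/5}$ rate for noisy threshold comparisons comes from the Shaky Ladder of \citet{Har17}. The transfer theorem of \citet{BNSSSU16} is proved by running many copies of a mechanism and privately selecting one that overfits. \citet{JLNRSS20} found a simpler route to a transfer theorem, by resampling from the posterior. An analysis along either route has two stages, privacy of the whole run and then transfer. Ours needs only an elementary form of the first stage, followed by Hoeffding's inequality.

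\vspace{.2cm}
\noindent\textbf{Sources of our ingredients.}
Lemma~\ref{lem:round} is the classical noise shift for AboveThreshold \citep[Theorem~3.23]{DR14}. Lemma~\ref{lem:runs} is a stopped, order-two version of standard facts about R\'enyi divergence: pointwise $e^{\varepsilon}$-closeness gives divergence $O(\varepsilon^2)$, divergences add over rounds, and rare events stay rare \citep{BS16,Mir17}. The closest precedent for our comparison is typical stability, or perfect generalization \citep{BF16,CLNRW16}, where a mechanism is compared with an oracle that knows only the population. \citet{SL23} also use a stability notion that depends on the realized data and queries. Partitioning the sample within a generalization proof appears in \citet{FV19} and \citet{Bla23}. What we add is to make the oracle comparison one block at a time, which removes the need for a transfer theorem.

\subsection{Paper Outline}
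Section~\ref{sec:background} fixes notation and describes the noisy threshold test. Section~\ref{sec:main} states the algorithm, its guarantee and the two lemmas behind it. Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Background}\label{sec:background}

\subsection{Setting and Notation}
We observe $n\ge2$ i.i.d.\ examples $z_i=(x_i,y_i)$. The loss $\ell$ takes values in $[0,1]$, the class $\cH$ is finite, and $\cG$ is a finite family of indicators $g:\mathcal X\to\{0,1\}$ with $P(g):=\Pr[g(x)=1]>0$. Write
\[
L(f)=\E\,\ell(f(x),y),\qquad
L(f\mid g)=\E[\ell(f(x),y)\mid g(x)=1],\qquad
L_g^*=\min_{h\in\cH}L(h\mid g).
\]
The empirical versions are $L_n(f)$, $L_n(f\mid g)$ and $P_n(g)$. A bound with $P_n(g)=0$ in its denominator is read as $+\infty$. Fix $\beta\in(0,1)$ and set
\[
M=|\cG||\cH|,\qquad \Lambda=\ln(4nM/\beta)>1 .
\]

List $\cG\times\cH$ in a fixed order as $(g_1,h_1),\dots,(g_M,h_M)$. The $j$-th \emph{update} of a predictor $f$ is the predictor $f^j$ that equals $h_j$ where $g_j=1$ and equals $f$ elsewhere. Let $\cF$ be the countable set of predictors reachable from $\cH$ by finitely many updates. Define $\phi_f(z)\in[-1,1]^M$ by
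\[
\phi_f(x,y)_j=\ell(f(x),y)-\ell(f^j(x),y).
\]
The \emph{scores} of $f$ on the population, on a block $I\subseteq[n]$, and on the whole sample are
\[
q(f)=\E\,\phi_f(z),\qquad
q_I(f)=\frac1{|I|}\sum_{i\in I}\phi_f(z_i),\qquad
q_n(f)=\frac1n\sum_{i=1}^n\phi_f(z_i).
\]
Thus $q_n(f)_j=L_n(f)-L_n(f^j)$. Since $f$ and $f^j$ agree outside $g_j$,
\begin{equation}\label{eq:score}
q(f)_j=P(g_j)\bigl(L(f\mid g_j)-L(h_j\mid g_j)\bigr),
\end{equation}
and likewise $q_n(f)_j=P_n(g_j)\bigl(L_n(f\mid g_j)-L_n(h_j\mid g_j)\bigr)$.

\subsection{Tail Bounds}
The Laplace law $\Lap(b)$ has density $e^{-|v|/b}/(2b)$, so it gives mass $e^{-r/b}$ to $\{|v|>r\}$. Hoeffding's inequality \citep{Hoe63} states that the average $\bar X$ of $m$ independent $[-1,1]$-valued variables satisfies, for $r>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\bigl[|\bar X-\E\bar X|>r\bigr]\le 2e^{-mr^2/2}.
\end{equation}

\subsection{The Noisy Threshold Test}
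\begin{definition}
Fix $\lambda,\sigma>0$. On input $s\in\R^M$, the procedure $\Test(s)$ draws independent noises $\xi\sim\Lap(\sigma)$ and $\mu_1,\dots,\mu_M\sim\Lap(2\sigma)$. It returns the least $j$ with $s_j+\mu_j\ge\lambda+\xi$, or $0$ if there is none.
\end{definition}
Each of the $M+1$ outcomes has positive probability, and these probabilities vary slowly with $s$.

\begin{lemma}[One Round]\label{lem:round}
If $\|s-s'\|_\infty\le u$, then for every $j\in\{0,\dots,M\}$,
\[
\Pr[\Test(s)=j]\le e^{2u/\sigma}\Pr[\Test(s')=j].
\]
\end{lemma}

\section{Shaky Prepend: Algorithm and Direct Analysis}\label{sec:main}

Algorithm~\ref{alg:shaky} is Algorithm~2 of \citet{ZHB26} in our notation. Drawing all the noises of a round at once, as $\Test$ does, leaves the law of the output unchanged.

\begin{algorithm}[ht]
\caption{\alg \citep{ZHB26}}\label{alg:shaky}
\begin{algorithmic}
\REQUIRE $\cG$, $\cH$, examples $z_1,\dots,z_n$, threshold $\lambda$, noise scale $\sigma$.
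\STATE Choose $f_0\in\arg\min_{h\in\cH}L_n(h)$.
\FOR{$t=0,1,\dots$}
\STATE $j\gets\Test(q_n(f_t))$, with fresh noise.
\STATE If $j=0$, return $f_t$. Otherwise set $f_{t+1}\gets f_t^{\,j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:window}
\frac{128\sqrt\Lambda}{n\lambda^{3/2}}\le\sigma\le\frac{\lambda}{8\Lambda}.
\end{equation}
Then, with probability at least $1-\beta$, Algorithm~\ref{alg:shaky} returns a predictor $f$ such that
\[
L(f\mid g)-L_g^*\le\frac{3\lambda}{P_n(g)}\qquad\text{for all }g\in\cG .
\]
In particular, the choice $\lambda=16\Lambda^{3/5}n^{-2/5}$, $\sigma=\lambda/(8\Lambda)$ gives the bound $48\Lambda^{3/5}n^{-2/5}/P_n(g)$, which implies \eqref{eq:target}.
\end{theorem}

\begin{proof}[Proof outline (completed in Appendix~\ref{sec:proofs})]
\textbf{Comparing two runs.}
For any map $s:\cF\to\R^M$, the \emph{$s$-run from $f$} is the loop of Algorithm~\ref{alg:shaky} started at $f_0=f$, with $s$ in place of $q_n$. A run \emph{hits} a set $\cB\subseteq\cF$ \emph{before time $k$} if it reaches a round $t<k$ with $f_t\in\cB$. The next lemma assumes nothing about the scores on $\cB$ itself. This lets us take $\cB$ to be the set of overfitted predictors without circularity.

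\begin{lemma}[Change of Measure]\label{lem:runs}
Suppose that $\|s(f)-s'(f)\|_\infty\le u$ for all $f\in\cF\setminus\cB$. Let $a_k(f)$ and $a'_k(f)$ be the probabilities that the $s$-run and the $s'$-run from $f$ hit $\cB$ before time $k$. Then, for all $k\ge0$ and $f\in\cF$,
\[
a_k(f)^2\le e^{4ku^2/\sigma^2}\,a'_k(f).
\]
\end{lemma}

\noindent\textbf{Generalization on one block.}
We apply Lemma~\ref{lem:runs} with $s=q_n$, and with $s'$ obtained from $q_n$ by replacing the terms of one block by their expectations.

\begin{lemma}[One Block]\label{lem:block}
Assume \eqref{eq:window}. Fix a positive integer $k\le\min\{3/\lambda,n\}$ and a set $I\subseteq[n]$ with $10\Lambda\le|I|\lambda^2\le22\Lambda$. With probability at least $1-e^{-\Lambda}$ over the sample and the noise, Algorithm~\ref{alg:shaky} does not hit
\[
\cB_I=\{f\in\cF:\|q_I(f)-q(f)\|_\infty>\lambda\}
\]
before time $k$.
\end{lemma}

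\noindent\textbf{Averaging over blocks.}
With high probability the algorithm stops within $3/\lambda$ rounds, at a predictor whose empirical scores are at most $3\lambda/2$. These scores are weighted averages of block scores. By Lemma~\ref{lem:block}, the population scores are then at most $5\lambda/2$, and \eqref{eq:score} turns this into a bound on the excess risk.
\end{proof}

\begin{remark}
The initial predictor $f_0$ is computed from the sample without noise, so the privacy of the threshold tests does not cover it. The proof of Lemma~\ref{lem:block} accounts for this by a sum over $\cH$. It allows any data-dependent choice of $f_0\in\cH$.
\end{remark}

\begin{remark}\label{rem:tuning}
The conclusion of Theorem~\ref{thm:main}, and with it \eqref{eq:target}, also holds for the values of $\lambda$ and $\sigma$ used in the appendix of \citet{ZHB26}. See Appendix~\ref{sec:extras}.
\end{remark}

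\subsection{The Fractional Variant}
Suppose that predictions lie in a convex set, fix $\eta\in(0,1]$, and redefine the update as $f^j=f+\eta g_j(h_j-f)$. With $\cF$ and the scores defined from this update, Algorithm~\ref{alg:shaky} becomes the \textsc{Fractional Shaky Prepend} of \citet{ZHB26}, and we recover their Theorem~4.

\begin{theorem}\label{thm:frac}
If $\ell$ is convex in the prediction and \eqref{eq:window} holds, then with probability at least $1-\beta$ the fractional algorithm returns $f$ with $L(f\mid g)-L_g^*\le3\lambda/(\eta P_n(g))$ for all $g\in\cG$.
\end{theorem}

\section{Conclusion}
The guarantee of \alg follows from a noise shift, Cauchy--Schwarz and Hoeffding's inequality, applied to one block of the sample at a time. We mention two directions.

\vspace{.2cm}
\noindent\textbf{Other iterative learners.}
Lemmas~\ref{lem:round}--\ref{lem:block} use only that the update maps are fixed in advance and that the scores are bounded averages. They may therefore shorten the analysis of audit-and-update algorithms for multiaccuracy and multicalibration.

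\vspace{.2cm}
\noindent\textbf{Sharpness.}
Condition \eqref{eq:window} forces $\lambda\gtrsim n^{-2/5}$. Our argument does not decide whether another tuning of \alg does better.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof for Section~\ref{sec:background}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Take a noise vector that yields outcome $j$ on input $s$. Add $u$ to $\xi$ and, if $j\ne0$, add $2u$ to $\mu_j$. On input $s'$, every index $i$ that failed before $j$ (every index, if $j=0$) still fails, because
\[
s'_i+\mu_i\le s_i+\mu_i+u<\lambda+\xi+u .
\]
If $j\neq0$, then index $j$ still passes, because $s'_j+\mu_j+2u\ge s_j+\mu_j+u\ge\lambda+\xi+u$. So the translated noise yields outcome $j$ on input $s'$. The translation preserves Lebesgue measure and changes the noise density by a factor of at most $e^{u/\sigma}e^{2u/(2\sigma)}=e^{2u/\sigma}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

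\begin{proof}[Proof of Lemma~\ref{lem:runs}]
Put $\varepsilon=2u/\sigma$ and induct on $k$. Both probabilities are $0$ if $k=0$, and both are $1$ if $k\ge1$ and $f\in\cB$. So let $k\geq 1$ and $f\notin\cB$, and let $p$ and $p'$ be the laws of $\Test(s(f))$ and $\Test(s'(f))$. Lemma~\ref{lem:round} gives $e^{-\varepsilon}\le p_j/p'_j\le e^{\varepsilon}$, and hence $p_j/p'_j+p'_j/p_j\le2\cosh\varepsilon$. Averaging over $j\sim p$ gives
\[
\sum_{j=0}^M\frac{p_j^2}{p'_j}\le2\cosh\varepsilon-1\le\cosh^2\varepsilon\le e^{\varepsilon^2}.
\]
Now condition on the first round, and use Cauchy--Schwarz and the induction hypothesis:
\[
a_k(f)^2=\Bigl(\sum_{j=1}^Mp_j\,a_{k-1}(f^j)\Bigr)^2
\le e^{\varepsilon^2}\sum_{j=1}^Mp'_j\,a_{k-1}(f^j)^2
\le e^{k\varepsilon^2}\sum_{j=1}^Mp'_j\,a'_{k-1}(f^j)
=e^{k\varepsilon^2}a'_k(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For each fixed sample, apply Lemma~\ref{lem:runs} with $\cB=\cB_I$, $s=q_n$ and
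\[
s'(f)=\frac1n\Bigl(|I|\,q(f)+\sum_{i\notin I}\phi_f(z_i)\Bigr).
\]
Since $s(f)-s'(f)=\frac{|I|}{n}\bigl(q_I(f)-q(f)\bigr)$, its hypothesis holds with $u=|I|\lambda/n\le22\Lambda/(n\lambda)$. By the lower bound on $\sigma$ in \eqref{eq:window},
\[
\frac{4ku^2}{\sigma^2}\le\frac{12\cdot22^2\,\Lambda^2}{n^2\sigma^2\lambda^3}\le\frac{12\cdot22^2}{128^2}\,\Lambda\le\Lambda .
\]
Thus $a_k(h)^2\le e^\Lambda a'_k(h)$ for every sample and every $h\in\cH$.

Now let the sample be random. The $s'$-run from a fixed $h$ is a function of the noise and of $(z_i)_{i\notin I}$, so it is independent of $(z_i)_{i\in I}$. Condition on this run. It visits at most $k$ predictors before time $k$, each with $M$ scores, so \eqref{eq:hoeffding} and a union bound give
\[
\E\,a'_k(h)\le2kMe^{-|I|\lambda^2/2}\le2nMe^{-5\Lambda}.
\]
Algorithm~\ref{alg:shaky} is the $s$-run from some member of $\cH$. Its probability $\rho$ of hitting $\cB_I$ before time $k$ is therefore at most $\E\max_{h\in\cH} a_k(h)$, and
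\[
\rho^2\le\sum_{h\in\cH}\E\bigl[a_k(h)^2\bigr]\le e^{\Lambda}\cdot2nM^2e^{-5\Lambda}\le e^{-2\Lambda},
\]
where the last step uses $2nM^2\le e^{2\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scores are at most $1$, so each round halts with probability bounded away from zero, and the algorithm terminates almost surely. Excess risks are at most $1$, so we may assume $\lambda\le1$. Then \eqref{eq:window} gives $n\lambda^2\ge n\lambda^{5/2}\ge1024\Lambda$. Hence
\[
k:=\lfloor2/\lambda\rfloor+1\le3/\lambda\le n,
\qquad
m:=\lceil10\Lambda/\lambda^2\rceil\le11\Lambda/\lambda^2\le n .
\]
Fix a partition of $[n]$ into blocks with sizes between $m$ and $2m$, and regard the noise of all rounds as drawn in advance. Consider three events.
\begin{itemize}
\item[(a)] Every noise of rounds $0,\dots,k-1$ has absolute value at most $\lambda/4$. This fails with probability at most $k(M+1)e^{-\lambda/(8\sigma)}\le2nMe^{-\Lambda}$.
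\item[(b)] For no block $I$ does the algorithm hit $\cB_I$ before time $k$. By Lemma~\ref{lem:block}, this fails with probability at most $ne^{-\Lambda}$.
\item[(c)] $P_n(g)\le P(g)+\lambda/2$ for all $g\in\cG$. By \eqref{eq:hoeffding}, this fails with probability at most $2Me^{-n\lambda^2/8}\le nMe^{-\Lambda}$.
\end{itemize}
All three hold with probability at least $1-4nMe^{-\Lambda}=1-\beta$. Assume that they do.

By (a), each update in the first $k$ rounds lowers $L_n$ by at least $\lambda/2$. Since $L_n\in[0,1]$ and $k\lambda/2>1$, the algorithm returns $f=f_t$ for some $t<k$. In that round every comparison fails, so $q_n(f)_j\le3\lambda/2$ for all $j$. Since $q_n(f)=\sum_I\frac{|I|}{n}q_I(f)$, event (b) gives $\|q_n(f)-q(f)\|_\infty\le\lambda$. Therefore
\begin{equation}\label{eq:final}
q(f)_j\le5\lambda/2\qquad\text{for all }j .
\end{equation}
Fix $g$ and let $\Delta=L(f\mid g)-L_g^*\le1$. We may assume $\Delta\ge0$. By \eqref{eq:score} and \eqref{eq:final} we have $P(g)\Delta\le5\lambda/2$, and so by (c),
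\[
P_n(g)\Delta\le P(g)\Delta+\lambda/2\le3\lambda .
\]

Finally, the stated choice of $\lambda$ and $\sigma$ makes both inequalities in \eqref{eq:window} equalities. Put $A=\ln(24M/\beta)\ge3$. For $n\geq 2$ we have $\Lambda\le A+\ln n\le2A\ln n$ and $\Lambda\le2\ln(2nM/\beta)$, so
\[
\Lambda^{3/5}\le2(\ln n)^{2/5}A^{2/5}\bigl(\ln(2nM/\beta)\bigr)^{1/5}.
\]
Since $(\ln n)^{2/5}\le2\ln n$, this proves \eqref{eq:target}.
\end{proof}

\subsection{The Fractional Variant and the Original Tuning}\label{sec:extras}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
The argument up to and including \eqref{eq:final} does not use the form of the update. In place of \eqref{eq:score}, convexity gives $q(f)_j\ge\eta P(g_j)\bigl(L(f\mid g_j)-L(h_j\mid g_j)\bigr)$. Hence $P_n(g)\Delta\le5\lambda/(2\eta)+\lambda/2\le3\lambda/\eta$.
\end{proof}

\begin{proof}[Verification of Remark~\ref{rem:tuning}]
Let $c=16\sqrt{32}$, $A=\ln(24M/\beta)$ and $B=\ln(12nM/\beta)\ge\Lambda$. After its final rescaling of $\beta$ to $\beta/6$, the proof of \citet{ZHB26} works with
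\[
\lambda=c\Bigl(\frac{A\sqrt B\,\ln n}{n}\Bigr)^{2/5},\qquad \frac{\lambda}{4\sigma}=A\ln n .
\]
For this $\lambda$, the bound $3\lambda/P_n(g)$ implies \eqref{eq:target}. The bound is trivial if $\lambda>1$, so it suffices to check \eqref{eq:window} when $\lambda\le1$. The lower bound holds because $n\sigma\lambda^{3/2}=c^{5/2}\sqrt B/4\ge128\sqrt\Lambda$. For the upper bound, $\lambda\le1$ forces $n\ge c^{5/2}>e^6$. Together with $A\ge3$, this gives $A\ln n\ge2(A+\ln n)\ge2\Lambda$, that is, $\sigma\le\lambda/(8\Lambda)$.
\end{proof}

\end{document}
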